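\documentclass[]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[a4paper,left=2.8cm,right=2.8cm,top=3cm,bottom=3.5cm]{geometry}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{coroll}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{fact}{Fact}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\sph}{\mathbb{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}_A}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cQ}{\mathcal{Q}}
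\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\CH}{CH^{+}}
\newcommand{\interior}{\mathrm{int}\,}

\title{On exotic domains of attraction and the smooth version of Wilson's theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the domain of attraction of a noncompact uniformly asymptotically stable submanifold can be homeomorphic, but not diffeomorphic, to its tubular neighborhood: infinitely many exotic $\R^4$'s carry a complete Riemannian metric and a smooth flow with a uniformly globally asymptotically stable plane. For an attractor diffeomorphic to $\R^k$ in an $n$-manifold, this phenomenon occurs only if $(n,k)=(4,2)$. We also construct a smooth system on the Euclidean space $\R^4$ in which the domain of attraction of a pair of disjoint planes is an exotic $\R^4$. That the manifolds involved are exotic is a theorem of Eli, Hom and Lidman.
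\end{abstract}
\noindent\textbf{Keywords:} domain of attraction, tubular neighborhood, uniform asymptotic stability, exotic $\R^4$

\section{Introduction}
The \emph{domain of attraction} of an attractor consists of the initial conditions whose trajectories approach the attractor, in the sense that the distance to it tends to zero. For an asymptotically stable equilibrium of a smooth flow on an $n$-manifold, this set is diffeomorphic to $\R^n$ \cite{wilson}. The statement is strongest for $n=4$, the only dimension in which there are \emph{exotic} copies of $\R^n$, that is, smooth manifolds homeomorphic but not diffeomorphic to $\R^n$. An equilibrium never has such a manifold as its domain of attraction.

Wilson \cite[Theorem 3.4]{wilson} asserted more generally that the domain of attraction of a uniformly asymptotically stable submanifold is diffeomorphic to its tubular neighborhood. Lin, Yao and Cao \cite{LYC} gave a complete proof for compact submanifolds, and showed that the assertion is false for noncompact ones, even in a complete Riemannian manifold. Jongeneel \cite{jongeneel} has since characterized the closed attractors that are strong deformation retracts of their domains of attraction. In both counterexamples of \cite{LYC}, the attractor is a line in a surface, and the failure is detected by the fundamental group. The corrected theorem in \cite{LYC} is stated with a homeomorphism, although its proof produces a diffeomorphism. This suggests a question which, to our knowledge, has not been asked. \emph{Can a noncompact attractor satisfy the topological conclusion of \cite{LYC} and still violate the smooth conclusion of Wilson? In particular, can a domain of attraction be an exotic $\R^4$?}

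Many exotic $\R^4$'s are obtained by attaching a Casson handle to the exterior of a slice disk \cite{DF,BG,gadgil}. Eli, Hom and Lidman \cite{EHL} proved that the simplest Casson handle yields an exotic manifold for every nontrivial slice knot, and we rely on their theorem. Exotic structures have been related to flows by Gompf \cite{gompfflows}, who studied manifolds arising as orbit spaces. We also borrow an idea from his work on exotic planes \cite{gompfplanes}: a Casson handle may be exotic relative to its attaching region, while its interior is always standard. What we add is that certain exotic $\R^4$'s become a product of a $3$-manifold with $\R$ once a plane is removed, and that this product structure comes from a uniformly asymptotically stable flow.

\textit{Contributions}: Vector fields are smooth and complete, and attractors are closed invariant sets. We answer the question for the attractors $\R^k$, whose tubular neighborhoods in an $n$-manifold are diffeomorphic to $\R^n$. The first result confines the phenomenon to a single pair of dimensions.

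\begin{theorem}[Smooth rigidity]\label{thm:rigid}
Let $\cS$ be a uniformly asymptotically stable submanifold of an $n$-dimensional Riemannian manifold, complete or not, with domain of attraction $\cD$. Suppose that $\cS$ is diffeomorphic to $\R^k$.
\begin{enumerate}[label=(\roman*)]
\item If $n=4$, $k\neq2$ and $\cD$ is contractible, then there is a diffeomorphism $\cS\times\R^{4-k}\to\cD$ with $(x,0)\mapsto x$.
\item If $(n,k)\neq(4,2)$ and $\cD$ is homeomorphic to a tubular neighborhood of $\cS$, then it is diffeomorphic to it.
\end{enumerate}
\end{theorem}

The excluded pair is a true exception.

\begin{theorem}[Exotic domains of a plane]\label{thm:plane}
There are infinitely many pairwise nondiffeomorphic exotic $\R^4$'s, each of which carries a complete Riemannian metric and a vector field having a uniformly globally asymptotically stable submanifold $\cS$ diffeomorphic to $\R^2$. In each case, the domain of attraction is homeomorphic but not diffeomorphic to a tubular neighborhood of $\cS$.
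\end{theorem}

With a second plane, neither the state space nor the metric needs to be unusual.

\begin{theorem}[An exotic domain in Euclidean space]\label{thm:euclid}
There is a vector field on the standard $\R^4$ having a submanifold $\cS$, diffeomorphic to two disjoint copies of $\R^2$, that is uniformly asymptotically stable for the Euclidean distance and whose domain of attraction is an exotic $\R^4$.
\end{theorem}

No compact attractor in $\R^4$, whether a manifold or not, has such a domain (Remark \ref{rem:compact}). We note two limitations. The planes in Theorem \ref{thm:plane} are knotted, so the homeomorphism cannot be the identity on $\cS$. The attractor in Theorem \ref{thm:euclid} is disconnected, so its domain is not homeomorphic to its tubular neighborhood.

Section \ref{sec:pre} collects the tools from dynamics and topology. Theorem \ref{thm:rigid} is proved in Section \ref{sec:proof}. Section \ref{sec:examples} contains the two constructions that prove Theorems \ref{thm:plane} and \ref{thm:euclid}, and Section \ref{sec:conclusion} ends with open questions.

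\section{Preparatory results}\label{sec:pre}
All manifolds are smooth and second countable, and corners are rounded without comment. The symbol $\cong$ means ``diffeomorphic'', and $\interior$ denotes the interior of a manifold with boundary. A submanifold is called \emph{closed} if it is closed as a subset. For a subset $\cS$ of a connected Riemannian manifold $\cM$ with distance $d$, we write $\cN_r(\cS)=\{x: d(x,\cS)<r\}$.

\begin{defn}[Uniform asymptotic stability]\label{def:uas}
Let $\varphi$ be the flow of a vector field $X$ on $\cM$. A closed invariant set $\cS$ is \emph{uniformly asymptotically stable} if
\begin{enumerate}[label=(\alph*)]
\item for each $\epsilon>0$ there is $\delta>0$ with $\varphi^t(\cN_\delta(\cS))\subseteq\cN_\epsilon(\cS)$ for all $t\ge0$;
\item for some $\alpha>0$ and each $\epsilon>0$ there is $T_\epsilon>0$ with $\varphi^t(\cN_\alpha(\cS))\subseteq\cN_\epsilon(\cS)$ for all $t\geq T_\epsilon$.
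\end{enumerate}
It is \emph{uniformly globally asymptotically stable} if, in addition, (b) holds for every $\alpha$. Its domain of attraction is $\cD=\{x: d(\varphi^t(x),\cS)\to0 \text{ as } t\to\infty\}$.
\end{defn}

The next notion records what this definition implies about the smooth structure.

\begin{defn}[Trapping pair]
Let $\cT$ be a manifold with boundary $\cL$, and let $\cS\subseteq\interior\cT$ be closed in $\cT$. We call $(\cT,\cS)$ a \emph{trapping pair} if $\cT-\cS\cong\cL\times[0,\infty)$ by a diffeomorphism that is the identity on $\cL$. We write $\widehat{\cT}=\cT\cup_{\cL}\big(\cL\times(-\infty,0]\big)$.
\end{defn}

\begin{fact}[Collars]\label{fact:collar}
Let $\cO$ be a union of boundary components of a manifold $\cY$. By the collar theorem, $\cY\cup_{\cO}(\cO\times[0,\infty))$ is diffeomorphic to $\cY-\cO$, by a map that is the identity on $\cY$ outside any prescribed neighborhood of $\cO$. In particular, $\widehat{\cT}\cong\interior\cT$.
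\end{fact}

The following product structure goes back to \cite{wilson}. We include a proof that needs no converse Lyapunov theorem.

\begin{prop}\label{prop:structure}
If $\cS$ is uniformly asymptotically stable, then there is a trapping pair $(\cT,\cS)$ with $\cD=\widehat{\cT}$. In particular, $\cD-\cS\cong\cL\times\R$.
\end{prop}
\begin{proof}
The set $\cD=\bigcup_t\varphi^{-t}(\cN_\alpha(\cS))$ is open and invariant. Take a smooth function $b:\cM\to[0,1]$ that is $0$ on $\cN_{\alpha/2}(\cS)$ and $1$ outside $\cN_\alpha(\cS)$, and put
\[
\tau(x)=\int_0^\infty b(\varphi^t(x))\,dt,\qquad x\in\cD.
\]
By (b), the integrand vanishes for large $t$, locally uniformly in $x$. Hence $\tau$ is smooth and $X\tau=-b$. Moreover, $\tau=0$ on $\cS$ and $\tau\le T_{\alpha/2}$ on $\cN_\alpha(\cS)$. With $c=T_{\alpha/2}+1$, it follows that $X\tau=-1$ wherever $\tau\geq c$.

Let $x\in\cD-\cS$ and $\eta=d(x,\cS)$. Then $\tau(\varphi^t(x))=0$ for large $t$. On the other hand, (b) shows that $\varphi^{-t}(x)\notin\cN_\alpha(\cS)$ for $t\ge T_\eta$, so $\tau(\varphi^{-t}(x))\to\infty$. The orbit of $x$ therefore crosses $\cL=\tau^{-1}(c)$ exactly once, and transversally. Thus the flow is a diffeomorphism $\cL\times\R\to\cD-\cS$, and we take $\cT=\{\tau\le c\}$.
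\end{proof}

Trapping pairs can be produced by attaching handles. The \emph{open cocore} of a $j$-handle $D^j\times D^{4-j}$ is $\{0\}\times\interior D^{4-j}\cong\R^{4-j}$.

\begin{lemma}\label{lem:cocore}
Let $\cW_0$ be a $4$-manifold and $\cL$ an open subset of $\partial\cW_0$. Let $\cW$ be obtained from $\cW_0$ by attaching finitely many disjoint handles away from the closure of $\cL$, and let $\cS$ be the union of their open cocores. Then $\cS$ is closed in $\interior\cW\cup\cL$, and
\[
(\interior\cW\cup\cL)-\cS\;\cong\;\interior\cW_0\cup\cL
\]
by a diffeomorphism that is the identity on $\cL$.
\end{lemma}
\begin{proof}
A handle meets $\interior\cW$ in the closed subset $D^j\times\interior D^{4-j}$. Removing the open cocore leaves $\cO\times[0,\infty)$, where $\cO=\partial D^j\times\interior D^{4-j}$ is the open attaching region. Apply Fact \ref{fact:collar} to the union of $\interior\cW_0\cup\cL$ and these regions.
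\end{proof}

We next list the results from low-dimensional topology that we use.

\begin{fact}[Curves in dimension four]\label{fact:curves}
In a $4$-manifold without boundary, homotopic embeddings of a finite graph are ambient isotopic, and so are properly homotopic proper embeddings of $\R$. Both statements come from general position. See \cite[Appendix]{gompf85} and \cite{CG} for the case of rays; a line is a union of two rays and an arc.
\end{fact}

\begin{fact}[McMillan \cite{mcmillan}, with the Poincar\'e conjecture \cite{MT}]\label{fact:mcm}
Every contractible open $3$-manifold is exhausted by compact handlebodies.
\end{fact}

\begin{fact}[Cantrell--Stallings, {\cite[Theorem 6.1]{CKS}}]\label{fact:HLT}
Every closed submanifold of $\R^4$ that is diffeomorphic to $\R^3$ is carried to a linear hyperplane by a diffeomorphism of $\R^4$.
\end{fact}

\begin{coroll}\label{cor:half}
If $\interior\cY\cong\R^4$ and $\partial\cY\cong\R^3$, then $\cY\cong\partial\cY\times[0,\infty)$ by a diffeomorphism that is the identity on $\partial\cY$.
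\end{coroll}
\begin{proof}
Take a closed collar $\partial\cY\times[0,1]$. By Fact \ref{fact:HLT}, the hypersurface $\partial\cY\times\{1\}$ cuts $\interior\cY$ into two half-spaces. One of them is $\cY-\partial\cY\times[0,1)$, which is diffeomorphic to $\cY$. Finally, every diffeomorphism of the boundary of a half-space extends as a product.
\end{proof}

A \emph{$1$-handlebody} is a $4$-ball with finitely many $1$-handles attached. The following criterion is essentially the argument of \cite{mcmillan}.

\begin{lemma}\label{lem:criterion}
Let $\cY$ be a simply connected $4$-manifold without boundary in which every compact set lies in a $1$-handlebody. Then $\cY\cong\R^4$.
\end{lemma}
\begin{proof}
A $1$-handlebody can be isotoped into any neighborhood of its core graph, and by Fact \ref{fact:curves} this graph can be isotoped into a coordinate ball. So every compact subset of $\cY$ lies in an open set diffeomorphic to $\R^4$. By the Brown--Stallings theorem \cite{milnor}, such a manifold is diffeomorphic to $\R^4$.
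\end{proof}

Let $\CH$ be the Casson handle with one positive double point in each stage. We need only its Kirby diagram; see \cite[Sections 6.1 and 9.3]{GS} and \cite[Section 2.1]{EHL}. Attaching $\CH$ to a $4$-manifold along a framed knot $\kappa$ in its boundary amounts to three operations.
\begin{enumerate}[label=(C\arabic*)]
\item\label{C1} Add a $1$-handle, drawn as a dotted circle in a small $3$-ball $B$ that meets $\kappa$.
\item\label{C2} Attach a $2$-handle along $\kappa$, altered inside $B$ so as to form a Whitehead clasp with the dotted circle.
\item\label{C3} Attach another copy of $\CH$ along a small $0$-framed meridian of the dotted circle, away from the $2$-handle.
\end{enumerate}

\begin{fact}[\cite{freedman}, see also {\cite[Section 1.1]{EHL}}]\label{fact:CH}
If a Casson handle is attached to $\sph^1\times D^3$ along $\sph^1\times\{\mathrm{pt}\}\subseteq\sph^1\times\sph^2$, then the interior of the result is diffeomorphic to $\R^4$. Indeed, it is simply connected and its finite stages are $1$-handlebodies, so Lemma \ref{lem:criterion} applies.
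\end{fact}

Let $\cC$ be the exterior of a smooth slice disk in $D^4$ for a knot $K$, and let $\mu\subseteq\partial\cC$ be the $0$-framed meridian of the disk. We write $\mathcal{R}(\cC)=\interior(\cC\cup_\mu\CH)$.

\begin{theorem}[Eli--Hom--Lidman, {\cite[Theorem 1.1 and Corollary 1.2]{EHL}}]\label{thm:EHL}
If $K$ is nontrivial, then $\mathcal{R}(\cC)$ is an exotic $\R^4$. The manifolds obtained from the knots $T_{2,q}\#T_{2,-q}$, with $q\geq3$ odd, are pairwise nondiffeomorphic. Neither statement depends on the choice of the slice disks.
\end{theorem}

\section{Proof of Theorem \ref{thm:rigid}}\label{sec:proof}
We treat hyperplanes and lines in separate propositions. Until the final proof, we assume that $n=4$ and that $\cD$ is contractible. We fix a trapping pair $(\cT,\cS)$, with $\cL=\partial\cT$, as in Proposition \ref{prop:structure}.

\begin{prop}\label{prop:three}
If $\cS\cong\R^3$, then $(\cD,\cS)\cong(\R^4,\R^3)$.
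\end{prop}
\begin{proof}
Since $\cD$ is simply connected, $\cS$ cuts it into two manifolds $\cY_\pm$ with boundary $\cS$. Both are contractible, by the van Kampen and Mayer--Vietoris theorems. Their interiors are the components $\cL_\pm\times\R$ of $\cD-\cS$, so $\cL_\pm$ are contractible open $3$-manifolds. The product of a $3$-dimensional handlebody with an interval is a $1$-handlebody. Hence $\interior\cY_\pm\cong\R^4$ by Fact \ref{fact:mcm} and Lemma \ref{lem:criterion}. Now apply Corollary \ref{cor:half} to both sides.
\end{proof}

For a line, the complement $\cD-\cS$ is again easy to describe, but we have no control over the way in which $\cS$ is attached to it. We get around this by attaching a second, well-understood line at the opposite end of $\cL\times\R$, and then exchanging the two lines.

\begin{prop}\label{prop:model}
If $\cS\cong\R$, then there is a trapping pair $(\cT_0,\cS_0)$ with $\partial\cT_0=\cL$, $\cS_0\cong\R$ and $\interior\cT_0\cong\R^4$.
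\end{prop}
\begin{proof}
By general position and the Thom isomorphism, $\cD-\cS$ is simply connected and has the homology of $\sph^2$. The same is then true of $\cL$. By the sphere theorem \cite{hempel}, $\cL$ contains an embedded sphere $\Sigma$ that is nonzero in $\pi_2(\cL)=H_2(\cL)=\Z$. It separates $\cL$, and neither side is compact. Some properly embedded line therefore meets $\Sigma$ transversally in one point, so $\Sigma$ generates $H_2(\cL)$.

Cap off the two sides with balls. The resulting open manifolds are simply connected, and the direct sum of their second homology groups is $H_2(\cL)/[\Sigma]=0$. Hence they are contractible. By Fact \ref{fact:mcm}, they are exhausted by handlebodies, which we may take to contain the caps in their interiors. Consequently, $\cL$ is exhausted by compact manifolds $\cL_j$, each obtained from a bicollar of $\Sigma$ by attaching $3$-dimensional $1$-handles.

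Let $\cW$ be $\cL\times[0,1]$ with a $3$-handle attached along $\Sigma\times\{1\}$. Let $\cS_0$ be the open cocore of this handle, and let $\cT_0=\interior\cW\cup(\cL\times\{0\})$. By Lemma \ref{lem:cocore}, $(\cT_0,\cS_0)$ is a trapping pair. The manifold $\interior\cW$ is simply connected, and each of its compact subsets lies in the interior of the union of the $3$-handle and some $\cL_j\times[0,1]$. Since $\sph^2\times D^2$ together with the $3$-handle is a $4$-ball, this union is a $1$-handlebody. Lemma \ref{lem:criterion} gives $\interior\cT_0\cong\R^4$.
\end{proof}

\begin{prop}\label{prop:one}
If $\cS\cong\R$, then $(\cD,\cS)\cong(\R^4,\R)$.
\end{prop}
\begin{proof}
Let $\cQ=\cT\cup_{\cL}\cT_0$. It contains the two closed lines $\cS$ and $\cS_0$, and
\begin{equation}\label{eq:Q}
\cQ-\cS_0\cong\widehat{\cT}=\cD,\qquad \cQ-\cS\cong\widehat{\cT}_0\cong\R^4.
\end{equation}
In particular, $\cQ$ is simply connected. We will show that the two lines are properly homotopic in $\cQ$.

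Both complements in \eqref{eq:Q} are contractible. By the exact sequences of the two pairs, the intersection number with either line is an isomorphism $H_3(\cQ)\to\Z$. Thus $H^1_c(\cQ)\cong\Z$ and $H^1(\cQ)=0$, which means that $\cQ$ has exactly two ends. A line that leaves through the same end in both directions can be closed up to a loop outside any given compact cycle, so its intersection number with that cycle is zero. Therefore, both $\cS$ and $\cS_0$ run from one end of $\cQ$ to the other.

Next we claim that, for every compact $\cK\subseteq\cQ$, all loops outside some larger compact set are contractible in $\cQ-\cK$. Take a closed tubular neighborhood $\R\times D^3$ of $\cS$, and let $\nu$ be its interior. After enlarging $\cK$, we have $\cK\cap\nu=[-a,a]\times\interior D^3$ for some $a$. The set $\cK_1=\cK-\nu$ is compact in $\cQ-\cS$, and
\[
\mathcal{U}:=(\cQ-\cS)-\cK_1=\big(\cQ-(\cK\cup\cS)\big)\cup(\nu-\cS).
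\]
Here $\nu-\cS$ is simply connected, and it meets $\cQ-(\cK\cup\cS)$ in two simply connected components. By van Kampen's theorem, a loop in $\cQ-(\cK\cup\cS)$ that is contractible in $\mathcal{U}$ is already contractible in $\cQ-(\cK\cup\cS)$. Since $\cQ-\cS\cong\R^4$, there is a compact $\cK_2\supseteq\cK_1$ with simply connected complement in $\cQ-\cS$. Any loop in $\cQ-(\cK\cup\cK_2)$ can be pushed off $\cS$ and then contracts in $\mathcal{U}$. This proves the claim.

Parametrize the two lines in the same direction, and join their points with parameter $i\in\Z$ by paths that leave every compact set as $|i|\to\infty$. Consecutive paths form loops with the arcs between them. By the claim and the simple connectivity of $\cQ$, these loops bound disks that also leave every compact set. The disks form a proper homotopy between the lines.

By Fact \ref{fact:curves}, the lines are ambient isotopic, and \eqref{eq:Q} yields $\cD\cong\R^4$. The construction of the previous paragraph, now carried out in $\R^4$, shows that $\cS$ is properly homotopic to a straight line. A second application of Fact \ref{fact:curves} finishes the proof.
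\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rigid}]
In (i), the case $k=0$ is the compact case \cite[Section 3]{LYC}. If $k=4$, then $\cS$ is open and closed in $\cD$, so $\cS=\cD$. The cases $k=3$ and $k=1$ follow from Propositions \ref{prop:three} and \ref{prop:one}, since a diffeomorphism of $\R^k$ extends to $\R^k\times\R^{4-k}$ as a product. In (ii), $\cD$ is homeomorphic to $\R^n$. For $n=4$ we apply (i), and for $n\neq4$ the smooth structure of $\R^n$ is unique up to diffeomorphism; see \cite{stallings} and \cite[Chapter 9]{GS}.
\end{proof}

\section{Two counterexamples}\label{sec:examples}
Both examples are built in two steps. The first step produces a trapping pair with exotic interior, and the second turns a trapping pair into a dynamical system. We begin with the general form of these steps.

\begin{prop}\label{prop:pair}
Let $\cZ$ be a compact connected oriented $3$-manifold with nonempty connected boundary, let $\cL=\interior\cZ$, and let $\Lambda\subseteq\cL$ be a framed link with $m\geq1$ components. Form $\cW$ from $\cZ\times[0,1]$ by attaching, along each component of $\Lambda\times\{1\}$, either a $2$-handle or a copy of $\CH$. Put $\cT=\interior\cW\cup(\cL\times\{0\})$. Then $\cT$ contains a union $\cS$ of $m$ disjoint closed planes such that $(\cT,\cS)$ is a trapping pair. If $\interior\cW$ has one end, then so does $\cT$.
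\end{prop}
\begin{proof}
Decompose each Casson handle as in \ref{C1}--\ref{C3}. Every component of $\Lambda$ then gives one distinguished $2$-handle: either the ordinary handle or the handle in \ref{C2}. Let $\cS$ be the union of the open cocores of these $m$ handles, and let $\cW_0$ be $\cW$ with these handles left out. By Lemma \ref{lem:cocore},
\[
\cT-\cS\cong\interior\cW_0\cup(\cL\times\{0\}).
\]

With the handle in \ref{C2} gone, the dotted circle in \ref{C1} and its meridian in \ref{C3} lie in the ball $B$, and nothing links them. Thus $\cW_0$ is a boundary connected sum of $\cZ\times[0,1]$, along disjoint balls $B\subseteq\cL\times\{1\}$, with copies of
\[
\cA=(\sph^1\times D^3)\cup_{\sph^1\times\{\mathrm{pt}\}}\CH .
\]
By Fact \ref{fact:CH} and Corollary \ref{cor:half}, $\interior\cA\cup\interior B\cong\interior B\times[0,\infty)$. So $\interior\cW_0\cup(\cL\times\{0\})$ is obtained from the union of $\cL\times[0,1)$ and the open balls $\interior B$ by attaching external collars to these balls. By Fact \ref{fact:collar}, it is diffeomorphic to $\cL\times[0,1)$. All the diffeomorphisms used are the identity on $\cL\times\{0\}$, so $(\cT,\cS)$ is a trapping pair.

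Suppose now that $\widehat{\cT}\cong\interior\cW$ has one end. Since $\partial\cZ$ is connected, there are arbitrarily large compact sets $\cK\subseteq\cT$ with $\cL-\cK$ connected. If $\cT-\cK$ had two components with noncompact closure, one of them would miss $\cL$. It would then be a component of $\widehat{\cT}-\cK$, different from the one containing $\cL\times(-\infty,0)$. This is impossible, as $\widehat{\cT}$ has one end.
\end{proof}

Let $\cT$ be a closed codimension zero submanifold of $\cM$, with boundary $\cL$ and outward unit normal $\mathbf{n}$. We say that $\cT$ has an \emph{outer collar of width $w$} if $(\ell,r)\mapsto\exp_\ell(r\mathbf{n})$ is a diffeomorphism from $\cL\times[0,w)$ onto $\cN_w(\cT)-\interior\cT$, and the image of $(\ell,r)$ is at distance $r$ from $\cT$. In that case $\cN_w(\cT)\cong\interior\cT$.

\begin{prop}\label{prop:realize}
Let $\cM$ be a complete Riemannian manifold of dimension at least three. Let $\cT\subseteq\cM$ be connected, have one end, and have an outer collar of width $w\in\{1,\infty\}$. Let $(\cT,\cS)$ be a trapping pair, where $\cS$ is a noncompact submanifold of positive codimension. Then there are a diffeomorphism $\theta$ of $\cT$ and a vector field on $\cM$ for which $\theta(\cS)$ consists of equilibria and is uniformly asymptotically stable, with domain of attraction $\cN_w(\cT)$. If $w=\infty$, it is uniformly globally asymptotically stable.
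\end{prop}
\begin{proof}
\emph{Step 1: spreading out the attractor.} Choose distinct points $q_i\in\interior\cT-\cS$, tending to infinity, such that $d(x,\{q_i\}_i)\to0$ as $x\to\infty$ in $\cT$. For this, take a finite $1/j$-net in the $j$-th shell of a compact exhaustion of $\cT$. Also choose distinct points $p_i\in\cS$ tending to infinity. Since $\cT$ has one end, $p_i$ can be joined to $q_i$ by a path in $\interior\cT$, in such a way that the paths leave every compact set. By general position, we may take them to be disjoint embedded arcs. Thicken the arcs to a family of disjoint closed balls in $\interior\cT$ that is locally finite in $\cT$. Let $\theta$ be supported in these balls, with $\theta(p_i)=q_i$. We write $\cS$ for $\theta(\cS)$ from now on. Then $(\cT,\cS)$ is still a trapping pair, and
\begin{equation}\label{eq:dense}
d(x,\cS)\to0\quad\text{as }x\to\infty\text{ in }\cT.
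\end{equation}

\emph{Step 2: a Lyapunov function.} Put $\mathcal{D}=\cN_w(\cT)$. By the uniqueness of collars, the product structure on $\cT-\cS$ can be adjusted near $\cL$ so that it joins the outer collar smoothly. This gives coordinates $(\ell,s)\in\cL\times(-w,\infty)$ on $\mathcal{D}-\cS$, in which $\cT-\cS=\{s\geq0\}$ and $d(\cdot,\cT)=\max\{-s,0\}$.

Take a smooth function $\varepsilon:\cL\to(0,1/2]$ that tends to zero at infinity. Take a smooth $\beta:\R\to(0,\infty)$ with $\beta'>0$, with $\beta(u)=u$ for $u\ge1$, and with $\beta(u)\to0$ as $u\to-\infty$. Define
\[
V(\ell,s)=\varepsilon(\ell)\,\beta\big(-s/\varepsilon(\ell)\big),\qquad V|_{\cS}=0.
\]
Then $\partial_sV<0$, and $V(\ell,\cdot)$ maps $(-w,\infty)$ onto $(0,w)$. If $-s\geq\varepsilon(\ell)$, then $V=d(\cdot,\cT)$. Otherwise, both $V$ and $d(\cdot,\cT)$ are smaller than $\varepsilon(\ell)$. For $c>0$, the set $\{x\in\cT:V(x)\geq c\}$ is compact, because on it $\varepsilon(\ell)\geq c$ and $\beta(-s/\varepsilon(\ell))\geq 2c$, which bounds $s$. So $V$ is continuous on $\mathcal{D}$, and it tends to zero at infinity in $\cT$.

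Together with \eqref{eq:dense}, these properties show that $V-d(\cdot,\cS)$ is bounded on $\mathcal{D}$ and tends to zero at infinity in the closed set $\{d(\cdot,\cT)\le1/2\}$. Both functions are continuous and have the zero set $\cS$. By passing to subsequences that converge or tend to infinity, we obtain, for every sequence $x_i\in\mathcal{D}$,
\begin{equation}\label{eq:compare}
V(x_i)\to0\quad\Longleftrightarrow\quad d(x_i,\cS)\to0.
\end{equation}

\emph{Step 3: the vector field.} The field $Y=-(\partial_sV)^{-1}\partial_s$ on $\mathcal{D}-\cS$ satisfies $YV=-1$. We slow it down so that it extends smoothly, by a device that is standard for compact attractors; compare \cite{PRS}. Let $\{\chi_i\}_{i\geq1}$ be a locally finite partition of unity on $(0,w)$ with compact supports. For $[a,b]\subseteq(0,w)$, the set $V^{-1}[a,b]$ is closed in $\cM$. Hence $\chi_i(V)Y$, extended by zero, is smooth on $\cM$.

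Choose $c_i>0$ so small that $c_i\le\min\{v,w-v\}$ on the support of $\chi_i$, and that $c_i\chi_i(V)Y$ has $C^i$ norm at most $2^{-i}$ on the ball of radius $i$ about a fixed point of $\cM$. Then
\[
X=\sum_ic_i\chi_i(V)Y
\]
is smooth on $\cM$, and it vanishes on $\cS$ and outside $\mathcal{D}$. Every other trajectory stays on a line $\ell=\mathrm{const}$ and satisfies
\[
\dot V=-\kappa(V),\qquad 0<\kappa(v):=\sum_ic_i\chi_i(v)\le\min\{v,w-v\}.
\]
The solutions of this scalar equation exist in $(0,w)$ for all time and decrease to zero. Thus $X$ is complete, and $V$ decreases to zero along trajectories, uniformly on $\{V\le c\}$ for each $c<w$. By \eqref{eq:compare}, both conditions of Definition \ref{def:uas} hold. The points outside $\mathcal{D}$ are equilibria not in $\cS$, so the domain of attraction is $\mathcal{D}$. If $w=\infty$, then $V$ is bounded on every $\cN_\alpha(\cS)$, which gives the global statement.
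\end{proof}

\subsection{$\cM$ is an exotic $\R^4$}\label{sec:ex1}
The point of the first example is that some slice disks have a product as their exterior.

\begin{proof}[Proof of Theorem \ref{thm:plane}]
Let $J$ be a nontrivial knot, and let $\gamma\subseteq D^3$ be a properly embedded arc tied in $J$. The exterior $\cZ$ of $\gamma$ is the exterior of $J$. The disk
\[
\gamma\times[0,1]\subseteq D^3\times[0,1]\cong D^4
\]
is a slice disk for the nontrivial knot $J\#(-J)$, and its exterior is $\cC=\cZ\times[0,1]$. Its framed meridian $\mu$ lies in $\partial\cZ\times[0,1]$, and we slide it through $\partial\cC$ into $\cL\times\{1\}$, where $\cL=\interior\cZ$. Proposition \ref{prop:pair}, with $\Lambda=\mu$ and one Casson handle, gives a trapping pair $(\cT,\cS)$ with
\[
\cS\cong\R^2,\qquad \interior\cT=\mathcal{R}(\cC).
\]
By Theorem \ref{thm:EHL}, $\cM:=\widehat{\cT}\cong\mathcal{R}(\cC)$ is an exotic $\R^4$. In particular, $\cT$ has one end.

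It remains to choose the metric. Let $g_1$ be a metric on $\cM$ that is a product $g_{\cL}+ds^2$ on $\cL\times(-\infty,0]$. Let $F:\cM\to[0,\infty)$ be smooth, proper on $\cT$, and independent of $s$ on $\cL\times(-\infty,0]$. To obtain $F$, modify a proper function on $\cT$ by a bounded amount so that it is constant along the lines of a thin collar of $\cL$, and extend it. The metric $g=g_1+dF^2$ is still a product on $\cL\times(-\infty,0]$, so $\cT$ has an outer collar of infinite width. It is complete, since $F+d(\cdot,\cT)$ is a proper Lipschitz function.

Proposition \ref{prop:realize} now gives a uniformly globally asymptotically stable plane in $(\cM,g)$. Its domain of attraction is $\cM$, while its tubular neighborhood is a vector bundle over $\R^2$ and hence a standard $\R^4$. Taking $J=T_{2,q}$ for odd $q\geq3$ gives infinitely many diffeomorphism types, by Theorem \ref{thm:EHL}.
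\end{proof}

\begin{remark}
The proof shows that $\cM-\cS\cong(\sph^3-J)\times\R$. Its fundamental group is not cyclic, so the plane is topologically knotted. By Theorem \ref{thm:rigid}, no exotic $\R^4$ is the domain of attraction of a uniformly asymptotically stable point, line or copy of $\R^3$, whatever the metric.
\end{remark}

\begin{remark}
Part (i) of Theorem \ref{thm:rigid} fails for planes even if a homeomorphism is all that is asked for. Mazur's contractible manifold \cite{mazur} is $(\sph^1\times D^2)\times[0,1]$ with one $2$-handle, whose attaching circle can be moved into $\interior(\sph^1\times D^2)\times\{1\}$. Its boundary is not simply connected, so its interior is not homeomorphic to $\R^4$. The argument above, with an ordinary handle, makes this interior the domain of attraction of a plane.
\end{remark}

\subsection{$\cM$ is the Euclidean space $\R^4$}\label{sec:ex2}
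To apply Proposition \ref{prop:realize} in $\R^4$, we must embed $\cT$ as a \emph{closed} subset with smooth boundary, and then give it a uniform outer collar. We first choose a slice disk for which the embedding can be seen directly.

\subsubsection{The auxiliary slice disk}
Let $a\cup b\cup c\subseteq\sph^3$ be the Borromean rings. The knot $c$ bounds a disk $D_c$ disjoint from $b$. Let $m_b$ be a small meridian of $b$, bounding a disk $D_m$ disjoint from $a\cup D_c$. Join $m_b$ to $c$ by a band that misses $a\cup b$ and meets $D_m\cup D_c$ only in its two ends. Call the band sum $\lambda$. We remain free to add a half twist to the band.

Shrinking $\lambda$ across $D_c$ and the band shows that $\lambda\cup b$ is a Hopf link. Shrinking it across $D_m$ and the band shows that $\lambda\cup a$ is isotopic to $c\cup a$, which is an unlink. Let $\cC$ be the $4$-manifold whose Kirby diagram consists of the dotted circles $a$, $b$ and the $0$-framed knot $\lambda$. Let $\mu$ be a small $0$-framed meridian of $a$. Symmetric diagrams of this kind are familiar from the study of corks and ribbon $\R^4$'s; see \cite[Section 9.3]{GS}.

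\begin{lemma}\label{lem:slice}
For at least one of the two choices of the half twist, $\cC$ is the exterior of a slice disk for a nontrivial knot, with meridian $\mu$.
\end{lemma}
\begin{proof}
A $2$-handle along $\mu$ cancels $a$. What remains is the Hopf link $b\cup\lambda$, which represents $D^4$. The cocore of the added handle is therefore a slice disk with exterior $\cC$ and meridian $\mu$. Let $K$ be its boundary.

Let $x$ and $y$ be the generators given by $a$ and $b$. The third Borromean component represents their commutator, so
\[
\pi_1(\cC)=\big\langle x,y\mid y\,h\,[x,y]^{\pm1}h^{-1}\big\rangle
\]
for some word $h$, and the half twist changes the sign. Take the Fox derivative with respect to $y$, and put $x=t$, $y=1$. We find that the first homology of the infinite cyclic cover of $\cC$ is
\[
\Z[t^{\pm1}]\big/\big(1\pm t^j(t-1)\big),
\]
where $j$ is the exponent sum of $x$ in $h$. The two polynomials are distinct and have sum $2$, so they are not both units. Choose the sign that gives a nonunit. Then $\pi_1(\cC)$ is not cyclic.

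Since $\cC$ has no handles of index greater than two, $\pi_1(\partial\cC)\to\pi_1(\cC)$ is surjective. The boundary $\partial\cC$ is the $0$-surgery on $K$, whose fundamental group would be cyclic if $K$ were trivial.
\end{proof}

We fix this choice from now on.

\begin{prop}\label{prop:embed}
There is a trapping pair $(\cT,\cS)$ such that $\cT$ is a closed codimension zero submanifold of the standard $\R^4$ with one end, $\cS$ is a union of two disjoint planes, and $\interior\cT\cong\mathcal{R}(\cC)$.
\end{prop}
\begin{proof}
Join the components of the unlink $a\cup b$ by a trivial arc that misses $\lambda$. Let $\cG\subseteq\sph^3$ be the exterior of the resulting graph. It is a handlebody of genus two that contains $\lambda$ in its interior, and the $1$-handlebody described by the dotted circles is $\cG\times[0,1]$. Thus $\cC$ is $\cG\times[0,1]$ with a $0$-framed $2$-handle attached along $\lambda\times\{1\}$. The meridian $\mu$ can be placed on $\partial\cG$, so we may slide it along $\partial\cG\times[0,1]$ into $\interior\cG\times\{0\}$.

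Let $\cY=\sph^1\times D^3$. Identify the exterior of the unknot $a$ in $\sph^3$ with a tubular neighborhood of $\sph^1\times\{\mathrm{pt}\}$ in $\partial\cY$. Then $\cG\subseteq\partial\cY$, and $\mu$ is isotopic to $\sph^1\times\{\mathrm{pt}\}$. Take a collar $\partial\cY\times[0,2]$ of $\partial\cY=\partial\cY\times\{0\}$; it contains $\cG\times[0,1]$. Since $\lambda\cup a$ is an unlink, $\lambda$ bounds a disk in the exterior of $a$. Push the interior of this disk from $\partial\cY\times\{1\}$ into $\partial\cY\times(1,2)$. Its tubular neighborhood is a $2$-handle attached to $\cG\times[0,1]$ along $\lambda\times\{1\}$ with framing $0$. We obtain an embedding
\[
\cC\subseteq\cY,\qquad \cC\cap\partial\cY=\cG\times\{0\}.
\]

The frontier of $\cC$ in $\cY$ is the closure $\cZ$ of $\partial\cC-\cG\times\{0\}$. It is diffeomorphic to the result of surgery on $\cG$ along $\lambda$, so it is compact and connected, and its boundary is a connected surface. Attach the Casson handle along $\mu$, and put
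\[
\cW=\cC\cup_\mu\CH,\qquad \cM=\interior(\cY\cup_\mu\CH),\qquad \cT=\cW\cap\cM=\interior\cW\cup\interior\cZ .
\]
By Fact \ref{fact:CH}, $\cM\cong\R^4$. The set $\cT$ is closed in $\cM$, its boundary is $\interior\cZ$, and its interior is $\mathcal{R}(\cC)$.

Finally, $\cC$ is a cobordism relative to the boundary from $\cG$ to $\cZ$ with a single $2$-handle. Turned upside down, it is $\cZ\times[0,1]$ with a single $2$-handle attached to $\interior\cZ\times\{1\}$, where $\cZ\times\{0\}$ is the frontier. The circle $\mu$ lies in the upper boundary. By general position, it can be moved off the handle into $\interior\cZ\times\{1\}$. Proposition \ref{prop:pair} applies with $m=2$, and gives the two planes and the statement about ends.
\end{proof}

\subsubsection{The system on $\R^4$}
The embedding just constructed gives no control of the Euclidean geometry of $\partial\cT$. This is corrected by a radial expansion.

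\begin{lemma}\label{lem:flatten}
Let $\cT\subseteq\R^n$ be a closed codimension zero submanifold. There is a diffeomorphism $\Phi$ of $\R^n$ such that $\Phi(\cT)$ has an outer collar of width $1$ for the Euclidean metric.
\end{lemma}
\begin{proof}
Say that a hypersurface is \emph{$\rho$-flat} at one of its points if it misses the two open balls of radius $\rho$ that are tangent to it there. It suffices to make $\cL=\partial\cT$ $1$-flat everywhere. In that case, for $r<1$, the point $\ell+r\mathbf{n}$ has $\ell$ as its unique nearest point in $\cT$, and the normal exponential map is nonsingular there.

By Sard's theorem, there are arbitrarily large spheres about the origin that are transverse to $\cL$. Apply the isotopy extension theorem to the compact slices of $\cL$ near a sequence of such spheres. After a diffeomorphism supported in disjoint thin shells, there are radii $0<a_1<b_1<a_2<\cdots$, tending to infinity, such that $\cL$ is a union of radial segments in each shell $a_j\le|x|\le b_j$. Put $a_0=b_0=0$.

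Let $\cL_j$ be the hypersurface that agrees with $\cL$ for $a_j\le|x|\le b_{j+1}$ and is continued radially outward and, if $j\geq1$, inward, with the origin omitted. By compactness and the scale invariance of cones, there is $\rho_j>0$ such that $\cL_j$ is $\rho_j$-flat at all its points with $|x|\geq a_j$. Choose $\sigma_0\le\sigma_1\le\cdots$ with $\sigma_j\rho_j\geq1$ for all $j$, and $\sigma_j(b_j-a_j)\geq4$ for $j\geq1$. Let $\sigma$ be a smooth nondecreasing function equal to $\sigma_j$ on $[b_j,a_{j+1}]$, and set $\Phi(x)=\sigma(|x|)\,x$.

The diffeomorphism $\Phi$ preserves cones, and it is a homothety between consecutive shells. Hence
\[
\Phi(\cL)\ \text{ coincides with }\ \sigma_j\cL_j\ \text{ in the region }\ \sigma_ja_j\le|y|\le\sigma_{j+1}b_{j+1}.
\]
Consecutive regions overlap in a shell of width at least $4$. So, for each $y\in\Phi(\cL)$, the ball of radius $2$ about $y$ lies in one of them. There $\Phi(\cL)$ agrees with a hypersurface that is $1$-flat at $y$.
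\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:euclid}]
Take $(\cT,\cS)$ from Proposition \ref{prop:embed}. By Lemma \ref{lem:flatten}, we may assume that $\cT$ has an outer collar of width $1$ in Euclidean $\R^4$. Proposition \ref{prop:realize} gives a vector field on $\R^4$ for which a pair of disjoint planes is uniformly asymptotically stable, with domain of attraction
\[
\cN_1(\cT)\cong\interior\cT\cong\mathcal{R}(\cC).
\]
This is an exotic $\R^4$ by Lemma \ref{lem:slice} and Theorem \ref{thm:EHL}.
\end{proof}

\begin{remark}\label{rem:compact}
Let $\cS\subseteq\R^4$ be any compact asymptotically stable set, and suppose that $\cD$ is homeomorphic to $\R^4$. Stability is then automatically uniform, and the manifold $\cT$ in Proposition \ref{prop:structure} is compact. Since $\cD=\widehat{\cT}$ has one end and is simply connected at infinity, $\cL$ is a closed simply connected $3$-manifold. So $\cL\cong\sph^3$ by \cite{MT}. Regard $\cT$ as a subset of $\sph^4$, and remove a point of $\cL$. Fact \ref{fact:HLT} then shows that $\cD\cong\interior\cT$ is a standard $\R^4$. Thus the attractor in Theorem \ref{thm:euclid} has to be noncompact.
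\end{remark}

\section{Conclusion}\label{sec:conclusion}
For noncompact attractors, the topological and smooth versions of Wilson's statement are different. For attractors diffeomorphic to $\R^k$ in an $n$-manifold, they differ exactly when $(n,k)=(4,2)$, and in that case infinitely many smooth structures occur on the domain of attraction. An exotic $\R^4$ is also the domain of attraction of two planes for a smooth differential equation on Euclidean $\R^4$. We do not know whether a single plane in Euclidean $\R^4$ can have an exotic $\R^4$ as its domain, or whether the plane in Theorem \ref{thm:plane} can be chosen topologically unknotted.

\end{document}
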